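\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Sz}{Sz}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{On the reach of the closedness condition\\ in extended monotropic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine which problems the zero duality gap theorem of Bo\c{t} and Csetnek covers when they may first be lifted, that is, rewritten with auxiliary variables and new blocks. A feasible lower semicontinuous convex problem on a Banach space has a lifting that satisfies the hypotheses of this theorem if and only if its duality gap is zero under every linear perturbation. We construct such a problem in three variables for which no finite dimensional lifting satisfies them. Among liftings with a finite dimensional feasible set, problems in three variables require spaces of arbitrarily large countable Szlenk index, and a countable index always suffices.

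\section{Preliminaries}

Let $X_1,\dots,X_m$ be real Banach spaces, $S$ a closed linear subspace of $X=\prod_{i=1}^mX_i$ and $f_i:X_i\to\overline\R$ proper convex functions, called \textit{blocks}. These data define the \textit{extended monotropic programming problem}
$$(P)\qquad \inf\Big\{\sum_{i=1}^m f_i(x_i):(x_1,\dots,x_m)\in S\Big\}$$
and its dual
$$(D)\qquad \sup\Big\{-\sum_{i=1}^m f_i^*(x_i^*):(x_1^*,\dots,x_m^*)\in S^\bot\Big\}.$$
We put $g(x)=\sum_i f_i(x_i)$, denote the problem by $(g,S)$ and always assume that its \textit{feasible set} $\dom g\cap S$ is nonempty.

Correcting and extending a finite dimensional result of Bertsekas \cite{Be}, Bo\c{t} and Csetnek \cite{BC} proved, even in locally convex spaces, that $(P)$ and $(D)$ have the same optimal value under the following hypotheses, where $\cl$ applied to a function means its lower semicontinuous hull:
\begin{itemize}
\item[(H1)] the functions $\cl f_i$ are proper and $g=\cl g$ on $\dom(\cl g)\cap S$;
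\item[(H2)] $T(x,\varepsilon)=S^\bot+\prod_{i=1}^m\partial_\varepsilon f_i(x_i)$ is weak$^*$ closed for every feasible $x$ and every $\varepsilon>0$.
\end{itemize}
Both hypotheses persist when a functional $c\in X^*$ is subtracted from $g$. They therefore imply a \textit{stable zero duality gap}: the gap of $(g-c,S)$ is zero for all $c\in X^*$. Burachik and Majeed \cite{BM} extended the theorem to cone constraints. Borwein, Burachik and Yao \cite[Theorem 3.2]{BBY} showed that, under (H1), a stable zero duality gap is equivalent to a relaxation of (H2), in which the closure of $T(x,\varepsilon)$ only has to lie in $T(x,K\varepsilon)$ for a constant $K$.

These results concern one fixed way of writing the problem, and (H2) is sensitive to this choice. Take $g(u,t)=u^2-\sqrt t$ for $t\geq0$ and $S=\R\times\{0\}$. With $g$ as a single block, $T(0,\varepsilon)=(-2\sqrt\varepsilon,2\sqrt\varepsilon)\times\R$ is not closed, whereas (H2) holds with two scalar blocks. To measure the reach of the theorem one should thus allow reformulations, as is done for linear and conic descriptions of convex sets in \cite{Ya,GPT}.

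\begin{definition}\rm A \textit{lifting} of $(g,S)$ consists of an extended monotropic problem $(G,L)$, with blocks $F_1,\dots,F_k$ and Banach space $Y=\prod_{j=1}^kY_j$, and a continuous linear map $\pi:Y\to X$ such that, for some $\kappa>0$,
\begin{itemize}
\item[(L1)] $\pi y\in S$ and $g(\pi y)\leq G(y)$ for every $y\in\dom G\cap L$;
\item[(L2)] for every $x\in\dom g$ and $\eta>0$ there is $y\in Y$ with $\pi y=x$, $G(y)\leq g(x)+\eta$ and $d(y,L)\leq\kappa\, d(x,S)$.
\end{itemize}
The lifting is \textit{certifying} if $(G,L)$ satisfies (H1) and (H2). It is \textit{faithful} if $\pi$ is injective on $\dom G\cap L$, in which case the two feasible sets have the same dimension.
\end{definition}

For instance, every representation $g(x)=\inf_{w\in W}\sum_jF_j(A_j(x,w))$ with continuous linear maps $A_j$ gives a lifting: add the zero function on $X\times W$ as a block and take $L=\{(e,A_1e,\dots,A_ke):e\in S\times W\}$. Condition (L2) ensures that a certifying lifting proves something about the original dual $(D)$, as we check at the end of this section. In this respect liftings differ from facial reduction \cite{BW}, which closes a gap by changing the dual.

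In Section 2 we construct problems on $\R^3$, with one linear constraint and a stable zero duality gap, that have no finite dimensional certifying lifting. Hence no such reformulation allows the theorem in the setting of \cite{Be} to recover the one in \cite{BBY}. More generally, for each countable ordinal $\xi$ we find such a problem for which every certifying lifting with a finite dimensional feasible set has Szlenk index greater than $\xi$. In Section 3 we show that in Banach spaces the theorem of \cite{BC} is complete: every lower semicontinuous problem with a stable zero duality gap has a faithful certifying lifting with two blocks. We also show that neither the number three nor the range of ordinals in the lower bound can be improved. To our knowledge, the behaviour of (H2) under liftings has not been studied before.

We use the notation of \cite{Za}. In particular, $\delta_U$ and $\sigma_U$ are the indicator and the support function of a set $U$, $\ri U$ is its relative interior, and for $x\in\dom f$ one has $x^*\in\partial_\varepsilon f(x)$ if and only if $f(x)+f^*(x^*)\leq\langle x^*,x\rangle+\varepsilon$. If $f$ is proper, convex and lower semicontinuous, $x\in\dom f$ and $\varepsilon>0$, then $\partial_\varepsilon f(x)$ is nonempty, convex and weak$^*$ closed, and
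\begin{equation}\label{support}
\sigma_{\partial_\varepsilon f(x)}(u)=f'_\varepsilon(x,u):=\inf_{\alpha>0}\frac{f(x+\alpha u)-f(x)+\varepsilon}{\alpha}
\end{equation}
(see \cite[Theorems 2.4.4 and 2.4.11]{Za}). We write $r_+=\max\{r,0\}$ and $\N=\{1,2,\dots\}$, and identify the family of all subsets of $\N$ with the Cantor set $2^\N$.

The \textit{Szlenk index} \cite{Sz} of a Banach space $Y$ is defined as follows. For $\gamma>0$ let $\Delta^0_\gamma$ be the closed unit ball of $Y^*$. Let $\Delta^{\beta+1}_\gamma$ consist of those points of $\Delta^\beta_\gamma$ all of whose weak$^*$ neighbourhoods meet $\Delta^\beta_\gamma$ in a set of diameter greater than $\gamma$, and take intersections at limit ordinals. These sets are weak$^*$ compact. Then $\Sz(Y)$ is the least ordinal $\beta$ such that $\Delta^\beta_\gamma=\emptyset$ for all $\gamma>0$, and $\Sz(Y)=\infty$ if there is none. The index is an isomorphic invariant. It equals $1$ if $Y$ is finite dimensional, is at most $\omega$ if $Y$ is superreflexive, and is countable if $Y^*$ is separable (see \cite{La}).

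Finally, put $v(c)=\inf_{x\in S}[g(x)-\langle c,x\rangle]$ for $c\in X^*$. If $v(c)=-\infty$, then $(g-c,S)$ has no gap, by weak duality. If $v(c)$ is finite, then it has no gap if and only if for every $\eta>0$ there is $K\geq0$ with
\begin{equation}\label{penalty}
g(x)-\langle c,x\rangle\geq v(c)-\eta-K\,d(x,S)\quad\forall x\in X.
\end{equation}
Indeed, a dual point $x^*\in S^\bot$ of value at least $v(c)-\eta$ gives \eqref{penalty} with $K=\|x^*\|$. The converse is Fenchel's duality theorem for $g-c$ and the continuous function $Kd(\cdot,S)$. For a lifting, (L1) and (L2) give
\begin{equation}\label{values}
\inf_{y\in L}[G(y)-\langle c,\pi y\rangle]=v(c)\quad\forall c\in X^*,
\end{equation}
and (L2) carries \eqref{penalty} over from $(G,L)$ to $(g,S)$. So a problem with a certifying lifting has a stable zero duality gap.

\section{Examples}

Our examples depend on a countable ordinal $\xi\geq1$. For the statement about finite dimensional liftings it is enough to read the case $\xi=1$, where the family $\mathcal F$ below consists of the empty set and the singletons.

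\begin{example}\label{ex}\rm For each ordinal $\beta$ with $0<\beta\leq\xi$ fix a sequence $(\beta[n])_{n\in\N}$ of ordinals smaller than $\beta$ in which every such ordinal occurs infinitely often. We generate a family $\mathcal F$ of finite subsets $E$ of $\N$, with labels $o(E)$, by two rules. First, $\emptyset\in\mathcal F$ and $o(\emptyset)=\xi$. Second, if $E\in\mathcal F$, $o(E)>0$ and $n$ exceeds all elements of $E$, then $E\cup\{n\}\in\mathcal F$ and $o(E\cup\{n\})=o(E)[n]$. Since labels decrease, a subset of $\N$ has only finitely many initial segments in $\mathcal F$.

For $A\subseteq\N$ and $l\in\N$ we can therefore define $\nu_l(A)$ as the largest $n\in A$ with $n>l$ and $A\cap(l,n]\in\mathcal F$, and as $0$ if there is no such $n$. Put
$$\theta_A=\sum_{n\in A}3^{-n},\qquad c_A=(2\theta_A,-\theta_A^2,0),\qquad \rho_A(t)=\sum_{l=1}^\infty2^{-l}\min\{1,\nu_l(A)t\}\quad(t\geq0).$$
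The map $A\mapsto c_A$ is continuous on $2^\N$, and each $\rho_A$ is concave and continuous. Take $m=1$, the Euclidean space $X=\R^3$, $S=\R^2\times\{0\}$ and, for $x=(u_1,u_2,t)$,
$$g(x)=\sup_{A\subseteq\N}\big[\langle c_A,x\rangle-\rho_A(t)\big]\ \mbox{ if }t\geq0,\qquad g(x)=+\infty\ \mbox{ if }t<0.$$
This function is convex and lower semicontinuous, with domain $\R^2\times\R_+$.

\textit{The problem has a stable zero duality gap.} On $S$ the function $g$ is the support function of the compact set $\{c_A:A\subseteq\N\}$. Hence $v(c)$ is finite exactly when $c=\sum_i\lambda_ic_{A_i}+(0,0,\lambda)$ for a finite convex combination and some $\lambda\in\R$, and then $v(c)=0$. For such $c$ and $t\geq0$ we have
$$g(x)-\langle c,x\rangle\geq-\sum_i\lambda_i\rho_{A_i}(t)-|\lambda|t.$$
As $\rho_A(t)\leq2^{-l}+t\max_{j\leq l}\nu_j(A)$ for every $l$, condition \eqref{penalty} holds.

\textit{Test points.} Let $l\in\N$ and let $C$ be a finite set such that $C\cap(l,\infty)$ belongs to $\mathcal F$ and has a positive label. For $n>\max(C\cup\{l\})$ put
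$$C_n=C\cup\{n\},\qquad x_{C,n}=(4\cdot9^n\theta_{C_n},\,4\cdot9^n,\,1/n).$$
For every $A$ one has $\langle c_{C_n}-c_A,x_{C,n}\rangle=4\cdot9^n(\theta_{C_n}-\theta_A)^2$. If $A\cap[1,n]\neq C_n$, then $|\theta_{C_n}-\theta_A|\geq3^{-n}/2$, so this number is at least $1$. If $A\cap[1,n]=C_n$, then $\nu_l(A)\geq n$, so $\rho_A(1/n)\geq2^{-l}$. Consequently,
\begin{equation}\label{test}
g(x_{C,n})-\langle c_{C_n},x_{C,n}\rangle\leq-2^{-l},\qquad\langle c_{C_n}-c_C,x_{C,n}\rangle=4,\qquad d(x_{C,n},S)=\frac1n.
\end{equation}
\end{example}

To exclude liftings of this example we need a consequence of (H2) that does not refer to the blocks. The next proposition provides one. It says that, when the feasible set is finite dimensional, approximate multipliers for its affine hull can be obtained for all linear perturbations by translating finitely many fixed sequences.

\begin{proposition}\label{structure} Let $(G,L)$ have lower semicontinuous blocks $F_1,\dots,F_k$, satisfy {\rm(H2)} and have a finite dimensional feasible set $Z$. Let $\bar z\in Z$ and let $V$ be the linear span of $Z-Z$. Then there is a finite set $\mathcal B$ of sequences in $V^\bot$ with the following property. Whenever $c\in Y^*$ and $\hat v(c):=\inf_L(G-c)$ is finite, there are $a\in V^\bot$ and $(b_r)\in\mathcal B$ such that
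\begin{equation}\label{translates}
G(y)-\langle c,y\rangle\geq\hat v(c)-\langle a+b_r,y-\bar z\rangle-\frac1r\quad\forall y\in Y\ \forall r\in\N.
\end{equation}
\end{proposition}

\begin{proof} The assertion does not depend on the choice of $\bar z\in Z$, so after a translation we may assume that $\bar z=0\in\ri Z$. Let $V_j\subseteq Y_j$ be the image of $V$ under the $j$-th projection and let $\iota_j:V_j^*\to V^*$ be the adjoint of this surjection, which is injective. Denote by $\tilde F_j$ the restriction of $F_j$ to $V_j$.

\textit{Step 1. For $z\in\ri Z$ and $\varepsilon>0$, each element of $\partial_\varepsilon\tilde F_j(z_j)$ extends to an element of $\partial_\varepsilon F_j(z_j)$.} Put $T=L^\bot+\prod_j\partial_\varepsilon F_j(z_j)$. By \eqref{support},
$$\sigma_T(u)=\delta_L(u)+\sum_{j=1}^k(F_j)'_\varepsilon(z_j,u_j)\quad\forall u\in Y.$$
This is finite exactly when $z+\alpha u\in Z$ for small $\alpha>0$, that is, when $u\in V$. Since $T$ is convex and weak$^*$ closed, it consists of all $y^*\in Y^*$ with $y^*\leq\sigma_T$ on $V$. Every element of $V^*$ extends to $Y$, so the restrictions of the elements of $T$ to $V$ form a closed subset of $V^*$. This subset equals $\sum_j\iota_j(P_j)$, where $P_j$ is the convex set of restrictions to $V_j$ of the elements of $\partial_\varepsilon F_j(z_j)$. The support function of $P_j$ is the finite function $(\tilde F_j)'_\varepsilon(z_j,\cdot)$. Thus $P_j$ is bounded and $\cl P_j=\partial_\varepsilon\tilde F_j(z_j)$. With the compact set $Q=\sum_{i\neq j}\iota_i(\cl P_i)$ we obtain
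$$\iota_j(\cl P_j)+Q=\sum_{i=1}^k\iota_i(P_i)\subseteq\iota_j(P_j)+Q.$$
Now we use the order cancellation law (see \cite[Lemma 2]{MNS}): in a finite dimensional space, if $P$ is convex, $Q$ is nonempty and compact and $Q\subseteq P+Q$, then $0\in P$. Closedness of $P$ is not needed here. Indeed, if $0\notin P$, choose a nonzero linear functional that is nonpositive on $P$. The inclusion persists when $Q$ is replaced by its set of maximizers and $P$ by its intersection with the kernel, and induction on the dimension gives a contradiction. Applying the law to $\iota_j(P_j-p)$ for $p\in\cl P_j$ shows that $P_j=\cl P_j$, as required.

\textit{Step 2.} Call $p\in\dom\tilde F_j^*$ \textit{exceptional} if it has no extension $y_j^*\in Y_j^*$ with $F_j^*(y_j^*)\leq\tilde F_j^*(p)$. For such a $p$ and $z\in\ri Z$ put $e(z)=F_j(z_j)+\tilde F_j^*(p)-\langle p,z_j\rangle\geq0$. By Step 1, for every positive $\varepsilon\geq e(z)$ there is an extension $y_j^*$ of $p$ with
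$$F_j^*(y_j^*)\leq\tilde F_j^*(p)+\varepsilon-e(z).$$
Hence $e(z)=0$ for all $z\in\ri Z$. This means that $\tilde F_j$ is affine with slope $p$ on a nonempty open subset of $V_j$, so each block has at most one exceptional functional. If it has one, the last inequality allows us to fix extensions $y^*_{j,r}$ of it, $r\in\N$, with $F_j^*(y^*_{j,r})\leq\tilde F_j^*(p)+1/(kr)$.

\textit{Step 3.} Let $\hat v(c)$ be finite. The function $\sum_j\tilde F_j(y_j)$ is finite near the origin of $\prod_jV_j$, and $Z\subseteq V\subseteq L$. By Fenchel's duality theorem there is $(p_1,\dots,p_k)\in\prod_jV_j^*$ which agrees with $c$ on $V$ and satisfies $\sum_j\tilde F_j^*(p_j)=-\hat v(c)$. Define $y_r^*\in Y^*$ as follows. If $p_j$ is exceptional, its $j$-th component is $y^*_{j,r}$. Otherwise it is an extension of $p_j$, independent of $r$, at which $F_j^*$ is at most $\tilde F_j^*(p_j)$. Then $y_r^*=c$ on $V$ and $G^*(y_r^*)\leq-\hat v(c)+1/r$. The Young--Fenchel inequality gives \eqref{translates} with $a=c-y_1^*$ and $b_r=y_1^*-y_r^*$. The sequence $(b_r)$ depends only on the set of indices $j$ for which $p_j$ is exceptional, so at most $2^k$ sequences occur.
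\end{proof}

We come to the lower bound. The last part of its proof follows the usual way of estimating the Szlenk index by trees of weakly null sequences (see \cite{Sz,AJO}).

\begin{theorem}\label{lower} Let $\xi\geq1$ be a countable ordinal and $(g,S)$ the problem in Example \ref{ex}. Every certifying lifting of $(g,S)$ with a finite dimensional feasible set satisfies $\Sz(Y)>\xi$. In particular, $(g,S)$ has no certifying lifting in a finite dimensional space, whatever the number of blocks.
\end{theorem}

\begin{proof} Let $(G,L)$ and $\pi$ form such a lifting. By (H1), $\cl G$ is the sum of the blocks $\cl F_j$ and agrees with $G$ on $L$. At a feasible point $z$ we thus have $F_j(z_j)=(\cl F_j)(z_j)$, and the $\varepsilon$-subdifferentials of these two functions coincide there. So replacing each $F_j$ by $\cl F_j$ preserves the feasible set, (L1), (L2) and (H2), and we may assume that the blocks are lower semicontinuous. Take $\bar z$, $V$ and $\mathcal B$ from Proposition \ref{structure}, and put
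$$\Phi_A(y)=G(y)-\langle c_A,\pi y\rangle,\qquad U_A=\{y\in Y:\Phi_A(y)<5,\ d(y,L)\leq\kappa\}.$$
By \eqref{values}, $\inf_L\Phi_A=0$ for all $A\subseteq\N$. For fixed $y\in\dom G$ the number $\Phi_A(y)$ depends continuously on $A$.

\textit{Step 1. The sets $U_A$.} For $a\in V^\bot$ the function $\langle a,\cdot-\bar z\rangle$ vanishes on the feasible set. As $(G,L)$ has a stable zero duality gap, \eqref{penalty} applied to this problem, with $c=\pi^*c_A+a$ and $\eta=1$, yields a constant $K_{A,a}$ such that
\begin{equation}\label{weak}
\langle a,y-\bar z\rangle\leq\Phi_A(y)+1+K_{A,a}\,d(y,L)\quad\forall y\in Y.
\end{equation}
The dual of $Y/V$ is $V^\bot$, so the uniform boundedness principle shows that
\begin{equation}\label{bounded}
\sup_{y\in U_A}d(y-\bar z,V)<+\infty.
\end{equation}
If $y_n\in U_A$ and $d(y_n,L)\to0$, then \eqref{weak} gives $\limsup_n\langle a,y_n-\bar z\rangle\leq6$. This holds for all real multiples of $a$, hence
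\begin{equation}\label{null}
y_n\in U_A,\ d(y_n,L)\to0\quad\Longrightarrow\quad\langle a,y_n-\bar z\rangle\to0\quad\forall a\in V^\bot.
\end{equation}

\textit{Step 2. A category argument.} For $N\in\N$ and $b=(b_r)\in\mathcal B$ let $M_{N,b}(A)$ be the set of all $a\in V^\bot$ with $\|a\|\leq N$ and
\begin{equation}\label{mult}
\Phi_A(y)\geq-\langle a+b_r,y-\bar z\rangle-\frac1r\quad\forall y\in\dom G\ \forall r\in\N.
\end{equation}
The graph of $M_{N,b}$ is compact when $Y^*$ carries the weak$^*$ topology. Therefore the sets
$$\{A\in2^\N:M_{N,b}(A)\neq\emptyset\}\cap\{A\in2^\N:d(y-\bar z,V)\leq N\ \forall y\in U_A\}$$
are closed; for the second factor use that $\{A:y\in U_A\}$ is open for each $y$. By Proposition \ref{structure} and \eqref{bounded}, these countably many sets cover $2^\N$. By Baire's theorem one of them contains a cylinder $\{A:A\cap[1,l]=B\}$, where $l\in\N$ and $B\subseteq\{1,\dots,l\}$. Fix the corresponding $N$ and $b$, write $M=M_{N,b}$ and put $\gamma=2^{-l}/(5N^2)$.

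\textit{Step 3.} We prove by induction on $o(E)$ that
\begin{equation}\label{claim}
M(B\cup E)\cap N\Delta_\gamma^{o(E)}\neq\emptyset\quad\mbox{for all }E\in\mathcal F\mbox{ with }E\subseteq(l,\infty).
\end{equation}
For $o(E)=0$ this follows from Step 2. Let $o(E)>0$, $C=B\cup E$ and $\beta<o(E)$. In what follows $n$ runs through the infinitely many integers $n>\max(C\cup\{l\})$ with $o(E\cup\{n\})=\beta$. The induction hypothesis provides $a_n\in M(C_n)\cap N\Delta^\beta_\gamma$. Let $a$ be a weak$^*$ cluster point of this sequence. Since $C_n\to C$ in $2^\N$, we have $a\in M(C)\cap N\Delta^\beta_\gamma$.

By (L2) and \eqref{test} there are $y_n\in Y$ with $\pi y_n=x_{C,n}$ and
$$\Phi_{C_n}(y_n)\leq-2^{-l-1},\qquad\Phi_C(y_n)\leq4,\qquad d(y_n,L)\leq\kappa/n.$$
In particular $y_n\in U_C$, so $d(y_n-\bar z,V)\leq N$. Take $r=2^{l+2}$. Then \eqref{mult} gives $\langle a_n+b_r,y_n-\bar z\rangle\geq2^{-l-2}$, while $\langle a+b_r,y_n-\bar z\rangle\to0$ by \eqref{null}. As $a_n-a\in V^\bot$, it follows that
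$$\liminf_nN\|a_n-a\|\geq\liminf_n\langle a_n-a,y_n-\bar z\rangle\geq2^{-l-2}.$$
Thus $\|a_n-a\|>N\gamma$ for large $n$, and so $a\in N\Delta_\gamma^{\beta+1}$. We have shown that the weak$^*$ compact set $M(C)$ meets each member of the decreasing family of weak$^*$ compact sets $N\Delta_\gamma^{\beta+1}$, $\beta<o(E)$. It therefore meets their intersection $N\Delta_\gamma^{o(E)}$, which proves \eqref{claim}.

For $E=\emptyset$ we obtain $\Delta^\xi_\gamma\neq\emptyset$, that is, $\Sz(Y)>\xi$. If $Y$ were finite dimensional, then so would be the feasible set, and $\Sz(Y)=1$ would contradict this bound.
\end{proof}

\section{Stable zero duality gap through liftings}

In this section $g$ is lower semicontinuous. We write $\tau(x)=d(x,S)$ and denote by $\mathcal M$ the set of continuous affine functions $\ell$ on $X$ with $\ell\leq g$ on $S$. By \eqref{penalty}, $(g,S)$ has a stable zero duality gap if and only if
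\begin{equation}\label{affine}
\forall\ell\in\mathcal M\ \ \forall\eta>0\ \ \exists K\geq0:\quad\ell\leq g+\eta+K\tau\ \mbox{ on }X.
\end{equation}
We first reduce the construction of a certifying lifting to the construction of a single map.

\begin{proposition}\label{gadget} Let $W$ be a Banach space and $s:\dom g\to W$ a map such that
\begin{itemize}
\item[{\rm(a)}] for all $\mu\in W^*$ and $\varepsilon>0$ there is $K\geq0$ with $\langle\mu,s(x)\rangle\leq\varepsilon+K\tau(x)$ on $\dom g$;
\item[{\rm(b)}] for every $\ell\in\mathcal M$ there is $\mu_\ell\in W^*$ with $\ell(x)-g(x)\leq\langle\mu_\ell,s(x)\rangle$ on $\dom g$.
\end{itemize}
Then $(g,S)$ has a faithful certifying lifting with two lower semicontinuous blocks, defined on $X\times W$ and $\R\times W$.
\end{proposition}

\begin{proof} Let $\Omega$ be the closed convex hull of $\{(\tau(x),s(x)):x\in\dom g\}$. By (a), for all $\mu\in W^*$ and $\varepsilon>0$ there is $K\geq0$ with
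\begin{equation}\label{omega}
\langle\mu,w\rangle-Kt\leq\varepsilon\quad\forall(t,w)\in\Omega.
\end{equation}
Hence $(0,w)\in\Omega$ implies $w=0$. Since $(g,S)$ is feasible, $(0,0)\in\Omega$. Define
$$F_1(x,w)=\max\Big\{g(x),\ \sup_{\ell\in\mathcal M}\big[\ell(x)-\langle\mu_\ell,w\rangle\big]\Big\},\qquad F_2=\delta_\Omega,$$
$$L=\{((x,w),(0,w)):x\in S,\ w\in W\},$$
and let $\pi$ be the projection onto $X$. We have $F_1(x,0)=g(x)$ for $x\in S$ and, by (b), $F_1(x,s(x))=g(x)$ for $x\in\dom g$. Both blocks are proper, convex and lower semicontinuous, so (H1) holds. The feasible points are the points $z=((x,0),(0,0))$ with $x\in\dom g\cap S$, which gives (L1) and faithfulness. The point $((x,s(x)),(\tau(x),s(x)))$ verifies (L2), with $\kappa=2$ for the sum norm.

For a feasible $z$ as above and $\varepsilon>0$ we claim that
$$L^\bot+\partial_\varepsilon F_1(x,0)\times\partial_\varepsilon F_2(0,0)=\big(\partial_\varepsilon(g+\delta_S)(x)\times W^*\big)\times(\R\times W^*).$$
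Note that $L^\bot=\{((x^*,\mu),(\lambda,-\mu)):x^*\in S^\bot,\ \lambda\in\R,\ \mu\in W^*\}$. The inclusion ``$\subseteq$'' follows by restricting $F_1$ to $S\times\{0\}$. Conversely, let $((c,\mu),(\lambda,\mu'))$ belong to the right-hand side. Then $\ell=g(x)-\varepsilon+\langle c,\cdot-x\rangle$ lies in $\mathcal M$, so $(c,-\mu_\ell)\in\partial_\varepsilon F_1(x,0)$. By \eqref{omega} there is $K$ with $(-K,\mu+\mu'+\mu_\ell)\in\partial_\varepsilon F_2(0,0)$. Subtracting this pair of $\varepsilon$-subgradients from the given element leaves $((0,\mu+\mu_\ell),(\lambda+K,-\mu-\mu_\ell))\in L^\bot$. This proves the claim. Its right-hand side is weak$^*$ closed, so (H2) holds.
\end{proof}

The following lemma, obtained by a standard exhaustion argument, will keep the Szlenk index of $W$ countable.

\begin{lemma}\label{cantor} Let $2^\N$ be the union of closed sets $\Gamma_n$, $n\in\N$. Then there is a continuous function $\varphi:2^\N\to[0,1]$ with countable range such that each fibre of $\varphi$ is contained in some $\Gamma_n$.
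\end{lemma}

\begin{proof} Call a clopen set \textit{good} if there is a function on it with these properties, and let $U$ be the union of all good sets. Clopen subsets of good sets are good. Suppose that $P$ is clopen and $P\setminus U$ is contained in some $\Gamma_n$. As there are only countably many clopen sets, $P\cap U$ is a disjoint union of good sets $P_1,P_2,\dots$, with functions $\varphi_1,\varphi_2,\dots$. The function equal to $3^{-j}(1+\varphi_j)$ on $P_j$ and to $0$ on $P\setminus U$ shows that $P$ is good.

If $2^\N\setminus U$ were nonempty, Baire's theorem in this compact set would provide such a $P$ not contained in $U$, which is impossible. So $U=2^\N$, and we may take $P=2^\N$.
\end{proof}

We can now prove that, up to lifting, the hypotheses of \cite{BC} are necessary for a stable zero duality gap.

\begin{theorem}\label{upper} Let $X$ be a Banach space, $g:X\to\overline\R$ proper, convex and lower semicontinuous, and $S$ a closed linear subspace meeting $\dom g$. The following statements are equivalent:
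\begin{itemize}
\item[{\rm(i)}] $(g,S)$ has a stable zero duality gap;
\item[{\rm(ii)}] $(g,S)$ has a certifying lifting;
\item[{\rm(iii)}] for some Banach space $W$, $(g,S)$ has a faithful certifying lifting with two lower semicontinuous blocks, defined on $X\times W$ and $\R\times W$.
\end{itemize}
If $X$ is separable, then $W$ in {\rm(iii)} can be chosen with a separable dual.
\end{theorem}

\begin{proof} The implication (iii)$\Rightarrow$(ii) is trivial and (ii)$\Rightarrow$(i) was shown in Section 1. Assume (i) and put
$$\mathcal M_N=\{\ell=\langle c,\cdot\rangle+r\in\mathcal M:\ \|c\|\leq N,\ |r|\leq N,\ \ell\leq g+1+N\tau\},\quad N\in\N.$$
These sets cover $\mathcal M$ by \eqref{affine}; we discard the empty ones. They are compact in the topology of pointwise convergence, and metrizable if $X$ is separable.

For each $N$ and each $i\in\N$ we construct a compact Hausdorff space $Q=Q_{N,i}$ and continuous functions $h_x=h^{N,i}_x:Q\to[0,1]$, $x\in\dom g$, such that
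\begin{itemize}
\item[($\alpha$)] $h_{x_n}\to0$ pointwise whenever $x_n\in\dom g$ and $\tau(x_n)\to0$;
\item[($\beta$)] for every $\ell\in\mathcal M_N$ there is $q\in Q$ such that $h_x(q)=1$ whenever $\ell(x)-g(x)\geq2^{-i}$.
\end{itemize}
In general, by \eqref{affine}, one can take $Q=\mathcal M_N$ and $h_x(\ell)=\min\{1,2^i(\ell(x)-g(x))_+\}$.

If $X$ is separable, we make $Q$ countable. Take a continuous surjection $\vartheta:2^\N\to\mathcal M_N$. By \eqref{affine}, the closed sets
$$\Gamma_n=\vartheta^{-1}\big(\{\ell\in\mathcal M_N:\ell\leq g+2^{-i-1}+n\tau\}\big)$$
cover $2^\N$. Let $\varphi$ be given by Lemma \ref{cantor} and let $Q=\{q_1,q_2,\dots\}$ be its range. For $x\in\dom g$ the set
$$R(x)=\varphi\big(\vartheta^{-1}(\{\ell\in\mathcal M_N:\ell(x)-g(x)\geq2^{-i}\})\big)$$
is compact. If $\tau(x)=0$, it is empty and we put $h_x=0$. Otherwise choose a continuous $h_x:Q\to[0,1]$ that equals $1$ on $R(x)$ and vanishes at the finitely many points $q_j\notin R(x)$ with $j\leq1/\tau(x)$. Property ($\beta$) holds with any $q\in\varphi(\vartheta^{-1}(\ell))$. For ($\alpha$), fix $j$ and choose $n$ with $\varphi^{-1}(q_j)\subseteq\Gamma_n$. Then $q_j\notin R(x)$ as soon as $n\tau(x)<2^{-i-1}$, so $h_x(q_j)=0$ whenever $\tau(x)$ is small enough.

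In both cases let $W$ be the space of continuous functions vanishing at infinity on the disjoint union of all $Q_{N,i}$. Its dual consists of the finite Radon measures. In the separable case the union is countable, so $W^*=\ell^1$ is separable. Define $s(x)\in W$ by
$$s(x)=(1+\tau(x))\,2^{-N-i/2}\,h_x^{N,i}\quad\mbox{on }Q_{N,i}.$$
It remains to check the hypotheses of Proposition \ref{gadget}.

We have $\|s(x)\|\leq1+\tau(x)$. By ($\alpha$) and dominated convergence, $s(x_n)\to0$ weakly whenever $\tau(x_n)\to0$. Given $\mu\in W^*$ and $\varepsilon>0$, there is therefore $t_0>0$ such that $\langle\mu,s(x)\rangle\leq\varepsilon$ if $\tau(x)\leq t_0$. Thus (a) holds with $K=\|\mu\|(1+1/t_0)$.

For (b), let $\ell\in\mathcal M_N$ and take $q^{(i)}\in Q_{N,i}$ from ($\beta$). Every $r\in[0,1]$ is at most the sum of those numbers $2^{-i}$, $i\in\N$, that do not exceed $r$. Since also $\ell-g\leq N(1+\tau)$, we get for $x\in\dom g$
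\begin{align*}
\ell(x)-g(x)&\leq N(1+\tau(x))\min\{1,(\ell(x)-g(x))_+\}\\
&\leq N(1+\tau(x))\sum_{i=1}^\infty2^{-i}h^{N,i}_x(q^{(i)})=\langle\mu_\ell,s(x)\rangle,
\end{align*}
where $\mu_\ell\in W^*$ is given by $\langle\mu_\ell,w\rangle=N2^N\sum_i2^{-i/2}w(q^{(i)})$.
\end{proof}

Our last result shows that an example as in Theorem \ref{lower} needs three variables and cannot be semialgebraic.

\begin{proposition}\label{tame} Let $X=\R^n$, let $g$ be lower semicontinuous and let $(g,S)$ have a stable zero duality gap. If $n\leq2$ or $g$ is semialgebraic, then Theorem \ref{upper}{\rm(iii)} holds with $W=\R$.
\end{proposition}

\begin{proof} We use the Euclidean norm. It suffices to find $\psi:\R_+\to\R_+$ of at most linear growth, with $\lim_{t\to0}\psi(t)=\psi(0)=0$, such that for each $\ell\in\mathcal M$ the function $\ell-g$ is bounded above by a multiple of $\psi\circ\tau$. Then $s=\psi\circ\tau$ satisfies (a) and (b).

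Let $n\leq2$. If $S=X$, take $\psi=0$. Otherwise $\dim S\leq1$. The concave upper semicontinuous function $v$, restricted to $c\in S$, is then finite on an interval, possibly a single point. Write this interval as a union of compact intervals $I_N$, $N\in\N$; on each of them $v$ is continuous. Put $\ell_c=\langle c,\cdot\rangle+v(c)\in\mathcal M$. Given $\eta>0$, approximate $v$ on $I_N$ within $\eta/2$ by a piecewise linear interpolant, and apply \eqref{affine} with $\eta/2$ at its finitely many nodes. Taking convex combinations yields $K_{N,\eta}\geq0$ such that $\ell_c\leq g+\eta+K_{N,\eta}\tau$ for all $c\in I_N$. Put
$$\psi_N(t)=\inf_{\eta>0}(\eta+K_{N,\eta}t),\qquad\psi(t)=t+\sum_{N=1}^\infty\frac{2^{-N}\psi_N(t)}{1+K_{N,1}}.$$
Then $\psi(t)\leq1+2t$ and $\psi(t)\to\psi(0)=0$ as $t\to0$. Every $\ell\in\mathcal M$ satisfies $\ell\leq\ell_c+K\tau$ for some $K$, where $c$ is the orthogonal projection of its slope onto $S$. Since $\ell_c-g\leq\psi_N\circ\tau$ for $c\in I_N$, the function $\psi$ is as required.

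Now let $g$ be semialgebraic (see \cite{BCR} for the facts used below). The function
$$\lambda(\ell,t)=\sup\{(\ell(x)-g(x))_+:x\in\dom g,\ \tau(x)\leq t\}$$
is semialgebraic on $\mathcal M\times\R_+$. By \eqref{affine}, each $\lambda(\ell,\cdot)$ is finite, grows at most linearly and tends to $\lambda(\ell,0)=0$ as $t\to0$. Take finitely many polynomials describing the graph of $\lambda$ and let $d\geq1$ bound the sum of their degrees. For fixed $\ell$, multiply those that do not vanish identically in the two remaining variables. The graph of $\lambda(\ell,\cdot)$ has empty interior, so it lies in the zero set of this nonzero polynomial of degree at most $d$. By Puiseux's theorem, either $\lambda(\ell,\cdot)$ vanishes near $0$, or it is asymptotic to a positive multiple of $t^\alpha$ for some $\alpha>0$. In the latter case two distinct monomials of the polynomial must have the same order along the graph, which forces $\alpha\geq1/d$. Hence $\psi(t)=t^{1/d}+t$ works for every $\ell$.
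\end{proof}

\begin{remark}\rm (i) Consider lower semicontinuous problems on $\R^n$ with a stable zero duality gap, and assign to each the least value of $\Sz(Y)$ over its faithful certifying liftings. This ordinal is countable by Theorem \ref{upper}. It equals $1$ for $n\leq2$ and for semialgebraic problems, by Proposition \ref{tame}. For $n=3$ its supremum over all problems is the first uncountable ordinal, by Theorem \ref{lower}.

(ii) For $\xi=\omega$, Example \ref{ex} has no faithful certifying lifting in a Hilbert space or in an $L^p$ space with $1<p<\infty$. Moreover, no single space $W$ with a separable dual serves in Theorem \ref{upper}(iii) for all problems on $\R^3$. On the other hand, $W=C[0,1]$ serves for all problems on separable spaces. Indeed, it contains every separable Banach space isometrically, and (a) and (b) pass to larger spaces by the Hahn--Banach theorem.

(iii) For infinite $\xi$ we do not know whether the bound $\Sz(Y)>\xi$ remains true for liftings with an infinite dimensional feasible set. The exclusion of finite dimensional liftings in Theorem \ref{lower} is free of this restriction.
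\end{remark}

\end{document}
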